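\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thm-restate}
\usepackage{fullpage,framed,xspace,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\opt}{opt}
\newcommand{\CSO}{\textsc{Correlation Subgraph Optimisation}\xspace}

\title{Under SETH, the prime-counting function is the optimal exponent for correlation subgraph optimisation at bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical models for areal data describe spatial correlation by a graph. Lee, Meeks and Pettersson (Stat.\ Comput.\ 2021) estimate this graph by choosing the subgraph of the border-sharing graph that maximises a non-linear score. Enright, Lee, Meeks, Pettersson and Sylvester proved that this is NP-hard, and solved it in time $O(n^{2\Delta+1})$ on $n$-vertex graphs of bounded treewidth and fixed maximum degree $\Delta$.
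We show that, assuming the Strong Exponential Time Hypothesis (SETH), the correct exponent is $\pi(\Delta)$, the number of primes not exceeding $\Delta$.
For bounded treewidth and integer data of polynomial magnitude, we find an optimal subgraph in time $n^{\pi(\Delta)}(\log n)^{O(1)}$, and can then list all optimal subgraphs with linear delay.
Conversely, for every $\Delta\ge3$ and $\varepsilon>0$ there is a treewidth bound at which time $O(n^{\pi(\Delta)-\varepsilon})$ is impossible under SETH, even on planar graphs.
Under the Exponential Time Hypothesis, the problem is not fixed-parameter tractable in treewidth and maximum degree together.
The primes matter only at very high accuracy. In the same setting, time $n^{3/2}(\log n)^{O(1)}$ suffices to approximate the optimum to any fixed additive error, and to sample to any fixed accuracy from the distribution on subgraphs that the score defines.
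\end{abstract}

\section{Introduction}
Disease counts and many other public statistics are reported for the areas of a map. Conditional autoregressive models for such data smooth the value in each area towards the average over its neighbours, so their conclusions depend on which areas are declared to be neighbours. The usual choice, that areas are neighbours when they share a border, also smooths across places where the data change abruptly. Lee, Meeks and Pettersson~\cite{LMP} therefore estimate the neighbourhood graph from the data. Among the spanning subgraphs of the border-sharing graph without isolated vertices, they seek one that maximises a score obtained from the product of the model's full conditional densities, with the unknown variance maximised out.

Enright, Lee, Meeks, Pettersson and Sylvester~\cite{ELMPS} named this problem \CSO and proved it NP-hard on planar graphs. They also gave a dynamic program that solves it in time $O(2^{2\Delta(w+1)}n^{2\Delta+1})$ on graphs of treewidth $w$ and maximum degree $\Delta$. To allow uncertainty about the graph to enter a later analysis, they extended this algorithm to list all optimal subgraphs.

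The exponent $2\Delta+1$ calls for an explanation. When both treewidth and degree are bounded, any sum of local terms can be optimised in linear time. The score is built from just two such sums, and the only non-local step is to take the logarithm of one of them. It is natural to expect that a better algorithm would remove $\Delta$ from the exponent. We show that, under standard hypotheses, no algorithm does so, and we determine the best exponent for every $\Delta\ge 3$.

\subsection{Our contribution}
Write $\pi(\Delta)$ for the number of primes that are at most $\Delta$. In this summary $\Delta$ is fixed, the data are integers of magnitude polynomial in $n$, and degenerate inputs with infinite score are excluded.

We solve the problem on graphs of bounded treewidth in time $n^{\pi(\Delta)}(\log n)^{O(1)}$, after which all optimal subgraphs can be listed with linear delay (Theorem~\ref{thm:alg}). Our main result is a matching lower bound (Theorem~\ref{thm:hard}). Assuming SETH, for every $\Delta\ge3$ and $\varepsilon>0$ there is a $w$ such that time $O(n^{\pi(\Delta)-\varepsilon})$ is impossible on planar graphs of treewidth at most $w$. The first few exponents are as follows.
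\begin{center}
\begin{tabular}{lccccccccc}
\toprule
Maximum degree $\Delta$ & 3&4&5&6&7&8&9&10&11\\
\midrule
Exponent in \cite{ELMPS} & 7&9&11&13&15&17&19&21&23\\
Optimal exponent under SETH & 2&2&3&3&4&4&4&4&5\\
\bottomrule
\end{tabular}
\end{center}
Thus allowing one more neighbour per area raises the exponent exactly when the new maximum degree is prime. The same reduction rules out fixed-parameter tractability in $w+\Delta$ under ETH (Corollary~\ref{cor:eth}). Familiar SETH-tight bounds for bounded treewidth~\cite{LMS} concern the dependence on the width, whereas ours concerns the polynomial in $n$.

The lower bound does not prevent us from quantifying uncertainty about the graph. At bounded treewidth we can sample subgraphs with probability proportional to the product of full conditionals, up to total variation error $\eta$, in time $n^{3/2}\eta^{-1}(\log (n/\eta))^{O(1)}$. The same time suffices to find a subgraph whose score is within $\eta$ of the optimum (Theorem~\ref{thm:approx}).

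Several of our ideas have precedents. Maximising a convex or quasi-convex function of two sums by computing a planar convex hull is a standard method; see Nikolova, Kelner, Brand and Mitzenmacher~\cite{NKBM}. Fern\'andez-Baca and Slutzki~\cite{FS} study the equivalent parametric problems at bounded treewidth, and Pachter and Sturmfels~\cite{PS} propagate such hulls through dynamic programs. Etessami, Stewart and Yannakakis~\cite{ESY} use linear forms in logarithms to compare large products exactly. In our lower bound, the recursive copying of digits is inspired by the parametric shortest path constructions of Carstensen~\cite{Car}, Mulmuley and Shah~\cite{MS}, and Gajjar and Radhakrishnan~\cite{GR}. The use of one curved term to enforce many equalities follows Matsui~\cite{Mat}. The new difficulty here is that one of the two sums has no adjustable weights. It must be assembled from logarithms of small integers, and a tight bound has to use almost all the information that such a sum can carry.

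\subsection{Paper outline}
Section~\ref{sec:background} defines the problem, collects the results we cite, and explains how primes enter. The lower bound is proved in Section~\ref{sec:hard}. Section~\ref{sec:relax} treats approximation and sampling, and Section~\ref{sec:alg} gives the exact algorithm. Open questions appear in Section~\ref{sec:end}.

\section{Background}\label{sec:background}

\subsection{Notation and definitions}\label{sec:notation}
For a graph $H$ we write $N_H(v)$ for the neighbourhood of $v$ and $d_H(v)$ for its degree. A \emph{leaf} is a vertex of degree one. For a set $U$ of vertices of $G$, let $\partial U$ be the set of edges with exactly one end in $U$. We write $[m]=\{1,\dots,m\}$, and we use $F$ for an unspecified computable function. Running times refer to a RAM with words of logarithmic length.

The \emph{Exponential Time Hypothesis} (ETH) says that, for some $\mu>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\mu N})$. The \emph{Strong Exponential Time Hypothesis} (SETH) says that for every $\mu<1$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{\mu N})$~\cite{IP}.

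We use Lenstra's theorem that integer linear programs with a fixed number of variables can be solved in polynomial time~\cite{Len}. We also use the rational case of a theorem on linear forms in logarithms.

\begin{theorem}[Baker and W\"ustholz~\cite{BW}]\label{thm:baker}
For each $t$ there is a computable constant $c(t)$ with the following property. Let $\alpha_1,\dots,\alpha_t$ be positive rationals, and let $A_i\ge3$ bound the numerator and denominator of $\alpha_i$. Let $e_1,\dots,e_t$ be integers of absolute value at most $B$, where $B\ge3$. If $\Lambda=\sum_i e_i\ln\alpha_i$ is non-zero, then
\[\ln|\Lambda|\ge-c(t)\,(\ln A_1)\cdots(\ln A_t)\ln B.\]
\end{theorem}

Both of our algorithms use the following decomposition. Suppose that $G$ has $n$ vertices, treewidth at most $w$ and maximum degree at most $\Delta$. In time $F(w)\,n\log n$ we can compute a rooted binary tree decomposition with $O(n)$ nodes, depth $O(\log n)$ and width at most $3w+2$~\cite{Bod,BH}. Assign each vertex to the highest node whose bag contains it. Let $B_t$ be the set of vertices assigned to the node $t$, and $U_t$ the set assigned to the subtree rooted at $t$. Every edge of $\partial U_t$ has its outer end in the bag of $t$, so $|\partial U_t|\le(3w+3)\Delta$. Let $t_1,t_2$ be the children of $t$, where a missing child has an empty vertex set. Let $E_t$ consist of $\partial U_{t_1}$, $\partial U_{t_2}$ and the edges meeting $B_t$. Then $\partial U_t\subseteq E_t$ and $|E_t|\le 9(w+1)\Delta$.

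A \emph{partial solution} at $t$ is a set of edges, each meeting $U_t$, that covers every vertex of $U_t$. Its \emph{boundary} is its intersection with $\partial U_t$. An edge meeting $U_t$ lies inside $U_{t_1}$, lies inside $U_{t_2}$, or belongs to $E_t$, and these cases are exclusive. This gives the following recursion.

\begin{lemma}\label{lem:rec}
The partial solutions at $t$ with boundary $I$ correspond bijectively to the triples $(J,P_1,P_2)$ in which $J\subseteq E_t$ covers $B_t$, $J\cap\partial U_t=I$, and $P_j$ is a partial solution at $t_j$ with boundary $J\cap\partial U_{t_j}$ for $j=1,2$.
\end{lemma}

\subsection{The optimisation problem}
Let $G=(V,E)$ have $n$ vertices, none isolated, and let $f$ assign a \emph{weight} to each vertex. As in~\cite{ELMPS}, a spanning subgraph $H$ is \emph{valid} if it has no isolated vertex. We call $f(u)-f(v)$ the \emph{rise} at $v$ of the edge $vu$. For valid $H$, define the \emph{cost} $c_H(v)$ of a vertex, and two sums, by
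\[
c_H(v)=\frac1{d_H(v)}\Big(\sum_{u\in N_H(v)}\big(f(u)-f(v)\big)\Big)^2,\qquad
D(H)=\sum_{v\in V}\ln d_H(v),\qquad Q(H)=\sum_{v\in V}c_H(v).
\]
The objective function of~\cite{ELMPS} is
\[\score(H)=D(H)-n\ln Q(H).\]

\begin{framed}
\noindent\CSO\\
\textit{Input:} A graph $G$ on $n$ vertices, and integer weights $f$ of absolute value less than $2^L$.\\
\textit{Output:} The number $\opt(G,f)$, the largest score of a valid subgraph of $G$.
\end{framed}

Rescaling $f$ shifts all scores by the same amount, so rational weights can be handled by clearing denominators. Inputs for which some valid $H$ has $Q(H)=0$ can be recognised in linear time~\cite[Section~4.2]{ELMPS}, and we exclude them throughout.

\subsection{Why prime numbers appear}
Associate with each valid $H$ the point $(D(H),Q(H))$ in the plane.

\begin{lemma}\label{lem:vertex}
The point of any optimal subgraph is a vertex of the convex hull of the points of all valid subgraphs.
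\end{lemma}
\begin{proof}
The function $D-n\ln Q$ is convex, so its maximum over the hull is $\opt(G,f)$. It is strictly convex on a segment along which $Q$ varies, and strictly monotone on any other segment. The maximum is therefore not attained in the interior of any segment contained in the hull.
\end{proof}

A convex polygon has at most two vertices on each vertical line. Moreover, $D(H)$ is the logarithm of a product of integers that are at most $\Delta$. Hence $D(H)=\sum_p a_p\ln p$, where $p$ ranges over the primes up to $\Delta$ and each $a_p$ is an integer between $0$ and $n\Delta$. For fixed $\Delta$, the hull thus has $O(n^{\pi(\Delta)})$ vertices. We represent a score exactly by the integers $a_p$ and the rational number $Q(H)$.

\begin{example}
Two vertices of degrees $2$ and $6$ contribute the same amount to $D$ as two vertices of degrees $3$ and $4$. When $\Delta=6$, the sum $D$ is determined by the three exponents $a_2,a_3,a_5$. When $\Delta=7$, a fourth exponent is needed.
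\end{example}

This count only bounds the number of candidates for the optimum. The next section shows that, under SETH, searching through that many candidates is essentially unavoidable.

\section{Hardness on planar graphs of bounded treewidth}\label{sec:hard}

\begin{restatable}{theorem}{thmhard}\label{thm:hard}
Assume SETH. For every $\Delta\ge3$ and $\varepsilon>0$ there are constants $w$ and $c$ such that \CSO cannot be solved in time $O(n^{\pi(\Delta)-\varepsilon})$ on planar graphs with maximum degree at most $\Delta$, treewidth at most $w$, and integer weights of absolute value at most $n^c$. The same holds for estimating $\opt(G,f)$ to additive error $n^{-c}$.
\end{restatable}

We reduce from $k$-SAT. A truth assignment is cut into $m$ digits, and each digit is stored many times in a tree, so that every clause can be checked locally. A graph of bounded treewidth cannot directly check that all copies of each digit agree. We arrange instead that agreement places the point $(D,Q)$ essentially on a fixed level curve of the score, and that any disagreement places it on the worse side of that curve.

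Fix $\Delta\ge3$, $k\ge3$ and $\delta>0$, and put $r=\pi(\Delta)\ge2$. Let $\Phi$ be a $k$-CNF formula with $N$ variables and no repeated or empty clauses. Set
\[
\beta=\Big\lceil\frac{8+3r}{\delta}\Big\rceil,\qquad b=2^\beta,\qquad m=\Big\lceil\frac N\beta\Big\rceil,\qquad h=2^{\lceil(\beta+8)m/r\rceil},\qquad n=8^mh.
\]
Our graph will have exactly $n$ vertices, and
\begin{equation}\label{eq:size}
n\le2\cdot2^{(\beta+8+3r)m/r}=O\big(2^{(1+\delta)N/r}\big).
\end{equation}
Throughout this section, constants may depend on $\Delta$, $k$ and $\delta$, and $N$ is assumed to be sufficiently large.

\subsection{Building many scales from few logarithms}
For the primes $p\le\Delta$, define
\[\gamma_2=\ln\frac43,\qquad \gamma_p=\ln\frac p{p-2}\quad(p\ge3).\]
These are the changes in $D$ that our gadgets will produce. They are linearly independent over $\mathbb Q$. Indeed, if an integer relation involved some $\gamma_p$ with $p\ge5$, then the largest such $p$ would divide exactly one of the numerators and denominators involved. There is also no relation between $\ln(4/3)$ and $\ln3$. Write $\gamma\in\mathbb R^r$ for the vector of these numbers.

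\begin{lemma}\label{lem:scales}
There is a constant integer $c_0$ such that, in time polynomial in $N$, we can find $e_1,\dots,e_m\in\{-h,\dots,h\}^r$ for which the numbers $\sigma_i=e_i\cdot\gamma$ satisfy
\[
\sigma_m\ge h^{-c_0}\qquad\text{and}\qquad \sigma_{i+1}\le\frac{\sigma_i}{128b}\quad(1\le i<m).
\]
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:baker}, there is a $c_0$ such that $|e\cdot\gamma|\ge h^{-c_0}$ for all non-zero $e\in\{-h,\dots,h\}^r$. Choose a rational vector $\tilde\gamma$, with entries of $O(\log h)$ bits, that is within $h^{-c_0-1}/(3r)$ of $\gamma$ in each coordinate. For all such $e$ we then have
\begin{equation}\label{eq:ratio}
\tfrac23\le (e\cdot\tilde\gamma)/(e\cdot\gamma)\le\tfrac43 .
\end{equation}
In particular, $A=\{e\cdot\tilde\gamma:e\in\{0,\dots,h\}^r\}$ has $(h+1)^r>K^m$ elements, where $K=256b$.

Let $\tilde\sigma_1$ be the diameter of $A$. For as long as possible, let $\tilde\sigma_{i+1}$ be the largest element of the difference set $A-A$ in the interval $(0,\tilde\sigma_i/K]$. A subset of $A$ of diameter at most $\tilde\sigma_i$ is a union of $K$ subsets of diameter at most $\tilde\sigma_i/K$. If $\tilde\sigma_{i+1}$ exists, these subsets have diameter at most $\tilde\sigma_{i+1}$. Otherwise each has at most one element. So if the sequence ends at $\tilde\sigma_j$, then $|A|\le K^j$, and hence $j>m$.

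Each $\tilde\sigma_{i+1}=e_{i+1}\cdot\tilde\gamma$ is the optimum of an integer program in $r$ variables, which we solve by Lenstra's algorithm. Finally, \eqref{eq:ratio} gives $\sigma_i>0$ and $\sigma_{i+1}/\sigma_i\le2/K$.
\end{proof}

\subsection{Forcing copies of a digit to agree}\label{sec:agree}
A \emph{labelling} $x$ gives each non-empty set $S\subseteq[m]$ a label $x_S\in\{0,\dots,b-1\}$. The \emph{level} of $S$ is $\min S$, so there are $2^{m-i}$ sets of level $i$. The labelling is \emph{uniform} if it is constant on each level. Define
\[
X(x)=\sum_S\sigma_{\min S}\,x_S,\qquad s_i=\frac{2^{m-i}\sigma_i}{n},\qquad \xi=2b\sum_{i=1}^m s_i .
\]
If $\bar x_i$ is the mean label on level $i$, then $X(x)/n=\sum_is_i\bar x_i$, which lies in $[0,\xi/2]$. As $\sigma_1=O(h)$, we have $\xi=O(4^{-m})$, and we may assume that $\xi\le2^{-m}$.

For $S$ of level $i$, put $y_S=\exp(s_ix_S)-1$, so that $0\le y_S\le2bs_i$. Let $T\subseteq[m]$ be non-empty with largest element $j$, and let $U$ be a set of level $j$. For $i\in T$, the set
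\[U^{T,i}=U\cup\{t\in T:t\ge i\}\]
has level $i$, and $U^{T,j}=U$. Define
\[
M_T(x)=2^{j-m}\sum_{U:\,\min U=j}\ \prod_{i\in T}y_{U^{T,i}},\qquad C(x)=1+\sum_{T\ne\emptyset}M_T(x),\qquad \kappa=\frac{h^{-2c_0}}{4n^2}.
\]

\begin{lemma}\label{lem:touch}
If $x$ is uniform, then $C(x)=\exp(X(x)/n)$. Otherwise $C(x)\ge\exp(X(x)/n)+\kappa$.
\end{lemma}
\begin{proof}
Let $\bar y_i$ be the mean of $y_S$ on level $i$, and let $V_i$ be the variance of $x_S$ on that level. If $x$ is uniform, then $M_T(x)=\prod_{i\in T}\bar y_i$, so $C(x)=\prod_i(1+\bar y_i)=\exp(X(x)/n)$.

Now let $x$ be arbitrary. The exponential function has second derivative at least $1$ on $[0,\infty)$, so $1+\bar y_i\ge\exp(s_i\bar x_i)+s_i^2V_i/2$. Since each $\exp(s_i\bar x_i)$ is at least $1$, multiplying these inequalities gives
\begin{equation}\label{eq:jensen}
\prod_i(1+\bar y_i)\ge\exp(X(x)/n)+\frac12\sum_is_i^2V_i .
\end{equation}

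We next compare $C(x)$ with the left-hand side. Let $S$ and $S'$ be independent uniformly random sets of level $i$. Because labels are integers,
\begin{equation}\label{eq:mad}
\mathbb E|y_S-\bar y_i|\le\mathbb E|y_S-y_{S'}|\le2s_i\,\mathbb E|x_S-x_{S'}|\le2s_i\,\mathbb E(x_S-x_{S'})^2=4s_iV_i .
\end{equation}
Fix $T$ with largest element $j$. In $M_T(x)$, replace the factors $y_{U^{T,i}}$ with $i<j$ by $\bar y_i$, one value of $i$ at a time. The remaining factor is averaged over the whole of level $j$, so the result is exactly $\prod_{i\in T}\bar y_i$. The map $U\mapsto U^{T,i}$ is injective, and level $i$ is $2^{j-i}$ times as large as level $j$. By \eqref{eq:mad}, the replacement for $i$ therefore changes the value by at most
\[
2^{j-i}\cdot4s_iV_i\cdot2bs_j\prod_{t\in T\setminus\{i,j\}}2bs_t .
\]
For fixed $i<j$, the last product sums over all choices of $T$ to at most $\exp(\xi)\le2$. Also $2^{j-i}s_j=s_i\sigma_j/\sigma_i$, and $\sum_{j>i}\sigma_j/\sigma_i\le1/(64b)$ by Lemma~\ref{lem:scales}. Hence
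\[
\Big|C(x)-\prod_i(1+\bar y_i)\Big|\le16b\sum_is_i^2V_i\sum_{j>i}\frac{\sigma_j}{\sigma_i}\le\frac14\sum_is_i^2V_i .
\]
With \eqref{eq:jensen}, this gives $C(x)\ge\exp(X(x)/n)+\frac14\sum_is_i^2V_i$. If $x$ is not constant on level $i$, then $V_i=\frac12\mathbb E(x_S-x_{S'})^2\ge4^{i-m}$, and so $s_i^2V_i\ge\sigma_i^2/n^2\ge4\kappa$.
\end{proof}

Since $\kappa\ge2^{-O(m)}$ and $\xi\le2^{-m}$, we can fix a constant $R\ge k$ such that $\xi^R\le\kappa/2$. Let $C_R(x)=1+\sum_{1\le|T|\le R}M_T(x)$. Then
\begin{equation}\label{eq:trunc}
0\le C(x)-C_R(x)\le\sum_{d>R}\xi^d\le\kappa/2 .
\end{equation}

The \emph{window} of $S$ is the sequence of non-empty sets obtained by starting with $S$ and repeatedly deleting the least element, stopping after at most $R$ sets. Write $x[S]$ for the sequence of their labels. If $|T|\le R$, then all the sets $U^{T,i}$ lie in the window of $U\cup T$. Grouping terms by $S=U\cup T$ gives
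\begin{equation}\label{eq:local}
C_R(x)=1+\sum_S\varphi_S(x[S]),\qquad\text{where }\varphi_S\ge0\text{ and }\sum_S\max\varphi_S\le\exp(\xi)-1\le2\xi .
\end{equation}
Each $\varphi_S$ is an explicit sum of at most $R$ products.

Divide the variables of $\Phi$ into $m$ blocks of size at most $\beta$, and read the binary digits of a label on level $i$ as an assignment to block $i$. Suppose that a clause meets precisely the blocks indexed by $S$. As $|S|\le k\le R$, the window of $S$ contains one set of each level in $S$. We require $x[S]$ to satisfy this clause, and we call $x$ \emph{admissible} if it meets the requirement for every clause. Thus $\Phi$ is satisfiable if and only if some uniform labelling is admissible.

\subsection{A planar network for the labellings}

\begin{definition}
A \emph{network} is a planar multigraph whose edges, called \emph{links}, are marked $=$ or $\ne$. Each node is a \emph{choice node} of degree three, a \emph{copy node} of degree three, or a \emph{terminal} of degree one. A \emph{solution} places a bit at each end of each link so that
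\begin{itemize}
\item the two bits on a link are equal or unequal according to its mark,
\item exactly one of the bits at a choice node is $1$, and
\item the three bits at a copy node are equal.
\end{itemize}
The bit at a terminal is its \emph{value}.
\end{definition}

\begin{lemma}\label{lem:box}
For every $\mathcal R\subseteq\{0,1\}^t$ there is a network drawn in a disc, with $t$ of its terminals on the boundary in any prescribed order, such that the vectors of values taken by these terminals in solutions are exactly the elements of $\mathcal R$.
\end{lemma}
\begin{proof}
Express $\mathcal R$ by a CNF formula with auxiliary variables and clauses of size at most three. Draw its incidence graph in the disc, with the $t$ original variables on the boundary. Lichtenstein~\cite{Lic} gives a planar formula of the same kind, with variables $u,v,u',v'$ in this order on its outer face, that imposes exactly the conditions $u=u'$ and $v=v'$ on them. Use it to remove each crossing.

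Replace each variable by a tree of copy nodes, with a terminal on the boundary for each original variable and further terminals on any unused links. By repeating literals we may assume that all clauses have size three. We then use the standard fact that $\ell_1\vee\ell_2\vee\ell_3$ holds if and only if there are bits $z_1,\dots,z_4$ such that each of the triples
\[(\neg\ell_1,z_1,z_2),\qquad(z_2,\ell_2,z_3),\qquad(z_3,z_4,\neg\ell_3)\]
contains exactly one $1$. This replaces the clause by a path of three choice nodes, with terminals for $z_1$ and $z_4$. Negations are expressed by the marks on the links. All of these steps preserve planarity.
\end{proof}

\begin{lemma}\label{lem:network}
In time $2^mN^{O(1)}$ we can construct a network of bounded treewidth with $O(2^m)$ nodes that has the following properties. Every solution determines an admissible labelling $x$, and every admissible labelling arises from a solution. For each non-empty $S\subseteq[m]$ and each possible value $a$ of $x[S]$, there are terminals $z^+_{S,a}$ and $z^-_{S,a}$ that have value $1$ precisely when $x[S]=a$ and when $x[S]\ne a$, respectively.
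\end{lemma}
\begin{proof}
Take the complete binary tree with nodes $(i,S)$, where $1\le i\le m+1$ and $S\subseteq\{i,\dots,m\}$. Its root is $(m+1,\emptyset)$, and for $i>1$ the children of $(i,S)$ are $(i-1,S)$ and $(i-1,S\cup\{i-1\})$. Draw this tree in the plane, with a disc at each node and a bundle of at most $R\beta$ parallel links along each edge.

The disc at $(i,S)$ receives $x[S\setminus\{i\}]$ from its parent and sends $x[S]$ to its children, where $x[\emptyset]$ is empty. If $i\notin S$, it just copies what it receives. If $i\in S$, it chooses a label $x_S$, which together with the received labels determines $x[S]$. It then checks the clauses attached to $S$ and sets the terminals $z^\pm_{S,a}$.

Each disc thus enforces a relation on at most $3R\beta+2b^R$ bits. By Lemma~\ref{lem:box} it can be filled with a network of constant size. To join adjacent discs, delete each pair of corresponding boundary terminals and merge their links, composing the marks. Links run only within discs and between adjacent discs, so the treewidth is bounded.
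\end{proof}

\subsection{The weighted graph}
We first normalise the network. Reverse the mark on the link at each terminal, so that the value of a terminal is from now on the complement of its bit. A \emph{fork} is a node of degree three whose bits, in a specified order, must be $101$ or $010$. Turn each copy node into a fork, reversing the mark on its second link. Finally, replace each link marked $=$ by two links marked $\ne$ that form the first and third links of a new fork. The second link of this fork is also marked $\ne$ and leads to a new terminal. All links are now marked $\ne$, and the properties in Lemma~\ref{lem:network} still hold.

We now construct $G$, using real weights for the moment.

\paragraph{Nodes and links.}
Each node becomes a vertex of weight $0$. Give the link ends the numbers $1,1,1$ at a choice node, the numbers $1,\,3+\sqrt2,\,-3$ in order at a fork, and the number $-1$ at a terminal. A link whose ends have numbers $\alpha$ and $\alpha'$ becomes a path. The internal vertices of this path have weights $\alpha,0,\alpha'$ if $\alpha\alpha'>0$, and weights $\alpha,\alpha'$ if $\alpha\alpha'<0$. We call them \emph{inverters}. The two rises $\mu,\mu'$ at an inverter have the same sign, have absolute value at least $1$, and are within a factor $6$ of each other. Attach one leaf to the inverter, by an edge with rise $-(\mu+\mu')/2$ at the inverter.

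\paragraph{Tails.}
Each terminal receives a list of primes and a \emph{price} $\rho\ge0$. Suppose that $S$ has level $i$, and let $a_1$ be the first entry of $a$, which is the label it gives to $S$.
\begin{itemize}
\item The list of $z^+_{S,a}$ has $a_1\max(e_{i,p},0)$ copies of each prime $p\le\Delta$, and its price is $Q_0\varphi_S(a)$. The number $Q_0=\Theta(2^m)$ is chosen below.
\item The list of $z^-_{S,a}$ has $a_1\max(-e_{i,p},0)$ copies of each prime $p\le\Delta$, and its price is $0$.
\item Every other terminal has an empty list and price $0$.
\end{itemize}
The lists have total length $O(2^mh)$. If a list has length $\ell$, extend the vertex $v_0$ of its terminal to a path $v_0,\dots,v_\ell$ with $f(v_j)=j$, called a \emph{tail}. The vertices $v_0,\dots,v_{\ell-1}$ are \emph{counters}, one for each entry of the list, and $v_\ell$ is the \emph{cap}. Put $\zeta=(3^mh)^{-1/2}$, and make the following attachments.
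\begin{itemize}
\item A counter $v$ for an odd prime $p$ has $p-2$ leaves of weight $f(v)$.
\item A counter $v$ for the prime $2$ is joined by a \emph{side edge} to a new vertex, its \emph{partner}, of weight $f(v)+\zeta$. The partner has two leaves, also of weight $f(v)+\zeta$.
\item Suppose that the tail has $j$ counters for the prime $2$, and put $\rho'=\rho+\frac43\zeta^2j$. The cap has one leaf, attached by an edge with rise $\lambda=\sqrt{2-2\rho'}-1$ at the cap.
\end{itemize}
Let $Q_2$ be the sum of $\frac43\zeta^2j$ over all tails. Then $Q_2=O((2/3)^m)$, and every price is at most $2\xi Q_0=O(2^{-m})$ by \eqref{eq:local}. Hence $0\le\rho'\le1$ and $|\lambda|\le1$.

\paragraph{Base costs and padding.}
Every valid subgraph contains all edges at leaves, so each leaf has a fixed cost. Define the \emph{base cost} of a vertex to be this fixed cost for a leaf, $1$ for a choice vertex or fork, $(\mu-\mu')^2/8$ for an inverter, $\lambda^2$ for a cap, and $0$ for a counter or partner. Let $Q_1$ be the sum of the base costs. Leaves attached to counters and partners have cost $0$, so $Q_1=O(2^m)$ whatever values $\lambda\in[-1,1]$ are used. We can therefore choose, from the network alone, an integer $Q_0=\Theta(2^m)$ that is guaranteed to be at least $Q_1+2$.

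Add an isolated edge whose two ends have total cost $Q_0-Q_1-Q_2$. The graph now has $O(2^mh)$ vertices. Bring this number up to exactly $n$ by adding isolated edges and at most one path on three vertices, all with weight $0$.

\medskip
The graph $G$ is obtained from a subdivision of the network by attaching trees and adding tree components. It is therefore planar and has bounded treewidth. A counter for an odd prime $p$ has degree $p\le\Delta$, and every other vertex has degree at most three.

Call the edges on the link paths and tails \emph{path edges}. A valid subgraph $H$ has a \emph{fault} at
\begin{itemize}
\item a choice vertex or inverter that does not retain exactly one path edge,
\item a fork whose pattern of retained edges is neither $100$ nor $011$, and
\item a counter that retains exactly one path edge.
\end{itemize}
A side edge of $H$ is \emph{redundant} if its counter retains both path edges. We call $H$ \emph{tidy} if it is valid and has no faults and no redundant edges.

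\begin{lemma}\label{lem:fault}
In a valid subgraph $H$, each vertex with a base cost has at least that cost. If $H$ has a fault, then $Q(H)\ge Q_0+1/(2\Delta)$.
\end{lemma}
\begin{proof}
We check each kind of vertex, showing also that a fault costs at least $1/\Delta$ more than the base cost.

A choice vertex of degree $d\ge1$ has cost $d$. The costs at a fork are as follows, and the last five all exceed $1.9$.
\[
\begin{array}{c|ccccccc}
\text{pattern}&100&011&010&001&110&101&111\\\hline
\text{cost}&1&1&(3+\sqrt2)^2&9&(4+\sqrt2)^2/2&2&(1+\sqrt2)^2/3
\end{array}
\]
An inverter with zero, one or two path edges has cost $(\mu+\mu')^2/4$, $(\mu-\mu')^2/8$ or $(\mu+\mu')^2/12$, respectively. The bounds on $\mu$ and $\mu'$ give
\[\frac{(\mu+\mu')^2}{12}-\frac{(\mu-\mu')^2}{8}=\frac{10\mu\mu'-\mu^2-\mu'^2}{24}\ge\frac13 .\]
A faulty counter has cost $1/(p-1)$ if $p$ is odd, and at least $(1-\zeta)^2/2\ge1/3$ if $p=2$. A cap has cost $\lambda^2$ without its path edge, and $(\lambda-1)^2/2=\lambda^2+\rho'$ with it.

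Including the components added at the end, a subgraph with a fault therefore has $Q(H)\ge Q_0-Q_2+1/\Delta$. The claim follows because $Q_2=o(1)$.
\end{proof}

\begin{lemma}\label{lem:tidy}
There is an explicit number $D_0$ with $|D_0|=O(2^mh)$ such that every tidy subgraph $H$ determines an admissible labelling $x$ with
\[D(H)=D_0+X(x)\qquad\text{and}\qquad Q(H)=Q_0\,C_R(x).\]
Every admissible labelling arises in this way.
\end{lemma}
\begin{proof}
At a link end with number $\alpha$, read the bit $1$ if either $\alpha>0$ and the edge there is retained, or $\alpha<0$ and it is deleted. Read $0$ otherwise. The fault-free patterns at choice vertices and forks give exactly the permitted bits. In the absence of faults, edges along a link path are alternately retained and deleted. The path has four edges if $\alpha\alpha'>0$ and three otherwise, so in both cases its two bits differ.

Along a tail, either all path edges are retained, including the one entering $v_0$, or all are deleted. We call the tail \emph{on} or \emph{off} accordingly. It is on precisely when its terminal has value $1$. In a tidy subgraph, the side edges of a tail are deleted if it is on, and are retained, by validity, if it is off. Tidy subgraphs therefore correspond bijectively to solutions of the network, and Lemma~\ref{lem:network} supplies the labelling $x$.

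We compute $Q(H)$ first. A counter for an odd prime has cost $0$. A counter for the prime $2$ and its partner have total cost $0$ if the tail is on, and $\zeta^2+\zeta^2/3$ if it is off. Including the cap, a tail with its attachments exceeds its base cost by $\frac43\zeta^2j$ when off, and by $\rho+\frac43\zeta^2j$ when on. So $Q(H)$ is $Q_0$ plus the prices of the tails that are on. By \eqref{eq:local}, this is $Q_0C_R(x)$.

To compute $D(H)$, let $u(v)$ be the number of retained path edges with positive rise at $v$, minus the number with negative rise. Then $\sum_vu(v)=0$, so
\[D(H)=\sum_v\big(\ln d_H(v)+u(v)\ln2\big).\]
Outside the counters and partners, each term is the same in all tidy subgraphs. It is $\ln2$ at a choice vertex, $\ln 2$ in both patterns at a fork, and $0$ in both states of a cap. At inverters, leaves and the added components, $d_H(v)$ and $u(v)$ are themselves fixed.

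At counters and partners we have $u(v)=0$. Switching a tail on raises the degree of a counter for an odd prime from $p-2$ to $p$. For the prime $2$, it changes the degrees of the counter and its partner from $(1,3)$ to $(2,2)$. In each case the sum increases by $\gamma_p$. The two tails of $z^\pm_{S,a}$, where $S$ has level $i$, therefore contribute a fixed amount together with a further $a_1\sum_pe_{i,p}\gamma_p=a_1\sigma_i$ when $x[S]=a$. These further amounts sum to $X(x)$. We take $D_0$ to be the sum of all the fixed amounts.
\end{proof}

\subsection{Completing the reduction}
Put $\theta_0=D_0-n\ln Q_0$.

\begin{lemma}\label{lem:gap}
If $\Phi$ is satisfiable, then $\opt(G,f)\ge\theta_0$. Otherwise $\opt(G,f)\le\theta_0-\kappa$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tidy}, a tidy subgraph $H$ with labelling $x$ has
\begin{equation}\label{eq:score}
\score(H)-\theta_0=-n\ln\big(C_R(x)\exp(-X(x)/n)\big).
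\end{equation}
If $\Phi$ is satisfiable, take $x$ uniform and admissible. Lemma~\ref{lem:touch} and \eqref{eq:trunc} show that \eqref{eq:score} is non-negative.

Suppose now that $\Phi$ is unsatisfiable, and let $H$ be optimal. Only $O(2^mh)$ vertices of $G$ have degree greater than one, so $D(H)-D_0=O(2^mh)$. If $H$ has a fault, then Lemma~\ref{lem:fault} gives
\[\score(H)-\theta_0\le O(2^mh)-n\ln\Big(1+\frac1{2\Delta Q_0}\Big)=O(2^mh)-\Omega(4^mh)\le-\kappa .\]

We may thus assume that $H$ has no fault. Deleting a redundant edge preserves validity, lowers $D$ by $\ln(9/4)$, and lowers $Q$ by $2\zeta^2/3$. Deleting all redundant edges gives a tidy subgraph, so $Q(H)\le(1+2\xi)Q_0+Q_2\le2Q_0$. A single deletion would therefore raise the score by at least
\[\frac{n\zeta^2}{3Q_0}-\ln\frac94=\Omega\big((4/3)^m\big)-\ln\frac94>0 .\]
Hence $H$ is tidy. Its labelling $x$ is admissible, and so is not uniform. Lemma~\ref{lem:touch} and \eqref{eq:trunc} give $C_R(x)\ge\exp(X(x)/n)+\kappa/2$. As $\exp(X(x)/n)\le2$, the quantity \eqref{eq:score} is at most $-n\ln(1+\kappa/4)\le-\kappa$.
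\end{proof}

\begin{lemma}\label{lem:reduction}
For fixed $\Delta\ge3$, $k\ge3$ and $\delta>0$ there are constants $w$ and $c$ with the following property. From $\Phi$ we can compute, in time $nN^{O(1)}$, a rational $\theta$ and a planar instance $(G,f)$ on $n$ vertices, with maximum degree at most $\Delta$, treewidth at most $w$, and integer weights of absolute value at most $n^c$. If $\Phi$ is satisfiable, then $\opt(G,f)>\theta+n^{-c}$, and otherwise $\opt(G,f)<\theta-n^{-c}$.
\end{lemma}
\begin{proof}
The real weights constructed above have absolute value at most $n$, and each can be evaluated to $O(N)$ binary places in time polynomial in $N$. Replace each by an integer multiple of $2^{-q}$ at distance at most $2^{-q}$. This changes every $Q(H)$ by $O(n^22^{-q})$. Before rounding we have $Q(H)\ge Q_0-Q_2\ge1$, so for a suitable $q=O(m)$ every score changes by at most $\kappa/10$.

Multiplying the weights by $2^q$ makes them integers and lowers every score by $2nq\ln2$. Take $\theta$ within $\kappa/10$ of $\theta_0-\kappa/2-2nq\ln2$. Both $2^q$ and $1/\kappa$ are at most $2^{O(m)}=n^{O(1)}$, so Lemma~\ref{lem:gap} gives the claim.
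\end{proof}

The lower bound now follows by a choice of parameters.

\thmhard*
\begin{proof}
We may assume that $\varepsilon<1$, so that $r-\varepsilon>1$. Choose $\delta>0$ and $\mu$ with $(1+\delta)(r-\varepsilon)/r<\mu<1$. By SETH, there is a $k\ge3$ such that $k$-SAT cannot be solved in time $O(2^{\mu N})$. Take $w$ and $c$ from Lemma~\ref{lem:reduction}. An algorithm estimating the optimum to within $n^{-c}$ in time $O(n^{r-\varepsilon})$ would solve $k$-SAT in time $n^{r-\varepsilon}N^{O(1)}$. By \eqref{eq:size} this is $O(2^{\mu N})$, a contradiction.
\end{proof}

\begin{cor}\label{cor:eth}
Assuming ETH, no algorithm solves \CSO on planar graphs of maximum degree at most $\Delta$ and treewidth at most $w$ in time $F(\Delta,w)\,(nL)^{o(\Delta/\log\Delta)}$. In particular, the problem is not fixed-parameter tractable in $\Delta+w$.
\end{cor}
\begin{proof}
Let the exponent be $g(\Delta)\ge1$, so that $g(\Delta)=o(\pi(\Delta))$. For any fixed $\Delta$, Lemma~\ref{lem:reduction} with $k=3$ and $\delta=1$ would solve 3-SAT in time $2^{2Ng(\Delta)/\pi(\Delta)}N^{O(1)}$. Taking $\Delta$ large contradicts ETH.
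\end{proof}

\section{Relaxations of the problem}\label{sec:relax}
In the model of~\cite{LMP} with variance parameter $\tau^2$, the product of the full conditional densities is proportional to $\tau^{-n}\exp\big(D(H)/2-Q(H)/(2\tau^2)\big)$. Maximising over $\tau$, or integrating against $d\tau/\tau$, gives a constant multiple of $\exp(\score(H)/2)$. Let $\mathcal P$ be the probability distribution on valid subgraphs that is proportional to this quantity. Its modes are the optimal subgraphs. By restoring the variance as a variable, we can sample from $\mathcal P$ with an exponent that does not depend on $\Delta$.

\begin{theorem}\label{thm:approx}
Let $G$ have treewidth at most $w$ and maximum degree at most $\Delta$, and let $0<\eta\le1$. In time
\[F(\Delta,w)\;n^{3/2}\,\eta^{-1}\big(L+\log(n/\eta)\big)^{O(1)}\]
we can find a valid subgraph with score at least $\opt(G,f)-\eta$. In the same time we can sample from a distribution within total variation distance $\eta$ of $\mathcal P$.
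\end{theorem}
\begin{proof}
For real $u$ and $s$, define
\[W_u(H)=\exp\big(\tfrac12(D(H)-e^uQ(H)+nu)\big),\qquad \psi(s)=\exp\big(-\tfrac n2(e^s-1-s)\big).\]
Direct substitution gives
\begin{equation}\label{eq:mix}
W_u(H)=(n/e)^{n/2}\exp(\score(H)/2)\;\psi\big(u+\ln(Q(H)/n)\big).
\end{equation}
The function $\psi$ is unimodal with maximum $\psi(0)=1$, and $\psi(s)\le e^{1-|s|}$ for all $s$. For $|s|\le1$ we have $\psi(s)\ge\exp(-ns^2/2)$, so $\int\psi\ge n^{-1/2}$.

Since $\Delta!\,Q(H)$ is a positive integer, we have $|\ln(Q(H)/n)|\le B$ for some $B=O(L+\log n+\Delta\log\Delta)$. Put $d=\eta/(10\sqrt n)$. Let $\Gamma$ be the set of integer multiples of $d$ of absolute value at most $B+\ln(1/d)+5$. Unimodality implies that the Riemann sum of $\psi$ over any translate of $d\mathbb Z$ is within $d$ of $\int\psi$. By the bound $\psi(s)\le e^{1-|s|}$, restricting to $\Gamma$ loses at most a further $d$. So for every valid $H$,
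\[\Big|\,d\sum_{u\in\Gamma}\psi\big(u+\ln(Q(H)/n)\big)-\int\psi\,\Big|\le2d\le\frac\eta5\int\psi .\]
Draw a pair $(u,H)$, with $u\in\Gamma$ and $H$ valid, with probability proportional to $W_u(H)$. By \eqref{eq:mix}, the distribution of $H$ is within $\eta/2$ of $\mathcal P$. Also, for an optimal subgraph some $u\in\Gamma$ makes the argument of $\psi$ at most $d$ in absolute value. A pair maximising $W_u(H)$ therefore has $\score(H)\ge\opt(G,f)-nd^2\ge\opt(G,f)-\eta/2$.

For fixed $u$, the weight $W_u(H)$ is a product over vertices of factors that depend only on the incident edges. Lemma~\ref{lem:rec} lets us sum it, maximise it, or sample in proportion to it, using $F(\Delta,w)\,n$ arithmetic operations on non-negative numbers. Once the vertex factors have been computed, no subtraction is needed. Floating-point numbers with $F(\Delta,w)(L+\log(n/\eta))$ bits therefore keep the additional error below $\eta/2$. Doing this for each $u\in\Gamma$ gives the stated time.
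\end{proof}

\section{An exact enumeration algorithm}\label{sec:alg}
We now match the lower bound of Section~\ref{sec:hard}. The \emph{precalculation time} of an enumeration algorithm is the time before its first output. Its \emph{delay} bounds the time between consecutive outputs and after the last one.

\begin{restatable}{theorem}{thmalg}\label{thm:alg}
On graphs of treewidth at most $w$ and maximum degree at most $\Delta$, where $\Delta\ge2$, \CSO can be solved exactly in time
\[F(\Delta,w)\;n^{\pi(\Delta)}\,(L+\log n)^{O(1)}.\]
With this precalculation time, all optimal subgraphs can be listed without repetition and with delay $F(\Delta,w)\,n$.
\end{restatable}

Put $r=\pi(\Delta)$, and use the decomposition from Section~\ref{sec:notation}. The \emph{point} of a partial solution at $t$ is the pair $(D,Q)$ obtained by summing the logarithms of the degrees, and the costs, over $U_t$ only. We store $D=\sum_pa_p\ln p$ as the vector $(a_p)$, and $Q$ as the integer $\Delta!\,Q$. We first check that these points can be compared exactly without forming the product of the degrees, which can have $\Theta(n)$ digits.

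\begin{lemma}\label{lem:compare}
Given stored points $(D_j,Q_j)$, we can determine in time $F(\Delta)(L+\log n)^{O(1)}$ whether each of the following is positive, zero or negative:
\begin{enumerate}
\item $D_1-D_2$;
\item $(D_1-D_2)(Q_3-Q_4)-(D_3-D_4)(Q_1-Q_2)$;
\item $D_1-D_2-n\ln(Q_1/Q_2)$, provided that $Q_1,Q_2>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let constants depend on $\Delta$. After multiplication by $\Delta!$, the first two expressions are integer combinations of the logarithms of $r$ primes, with coefficients of $O(L+\log n)$ bits. The third is an integer combination, with coefficients of size $O(n)$, of these logarithms and the logarithm of one rational with $O(L+\log n)$ bits. By Theorem~\ref{thm:baker}, each expression is either zero or has absolute value at least $\exp(-O((L+\log n)^2))$, with a computable constant. Evaluating it to $O((L+\log n)^2)$ binary places therefore determines its sign.
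\end{proof}

For $I\subseteq\partial U_t$, let $K(t,I)$ be the convex hull of the points of the partial solutions at $t$ with boundary $I$. This polygon may be empty or degenerate.

\begin{lemma}\label{lem:hulls}
All the polygons $K(t,I)$ can be computed in time $F(\Delta,w)\,n^r(L+\log n)^{O(1)}$.
\end{lemma}
\begin{proof}
At the node $t$, each exponent $a_p$ lies between $0$ and $\Delta|U_t|$. Hence $K(t,I)$ has at most $2(\Delta|U_t|+1)^r$ vertices. Let $p_J$ be the contribution of the vertices of $B_t$ to the point when the set $J\subseteq E_t$ is retained. By Lemma~\ref{lem:rec},
\begin{equation}\label{eq:hull}
K(t,I)=\operatorname{conv}\bigcup_J\Big(p_J+K(t_1,J\cap\partial U_{t_1})+K(t_2,J\cap\partial U_{t_2})\Big),
\end{equation}
where $J$ ranges over the subsets of $E_t$ that cover $B_t$ and satisfy $J\cap\partial U_t=I$. A missing child contributes the single point $(0,0)$.

The Minkowski sum of two convex polygons is found by merging their edge directions, using a linear number of comparisons. The convex hull of $s$ points is found using $O(s\log s)$ comparisons. Apart from comparisons of integers, only the first two tests of Lemma~\ref{lem:compare} are needed. The work at $t$ is therefore at most $F(\Delta,w)(|U_t|^r+1)(L+\log n)^{O(1)}$.

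At any one depth of the decomposition the sets $U_t$ are disjoint, so the numbers $|U_t|^r$ sum to at most $n^r$. There are $O(\log n)$ depths and $O(n)$ nodes, which gives the claim.
\end{proof}

It remains to show that no optimal subgraph is lost by keeping only the vertices of each polygon.

\thmalg*
\begin{proof}
The partial solutions at the root are the edge sets of the valid subgraphs. By Lemma~\ref{lem:vertex}, the point of every optimal subgraph is a vertex of the polygon at the root. We compute this polygon by Lemma~\ref{lem:hulls}, and find its vertices of largest score using the third test of Lemma~\ref{lem:compare}. This gives $\opt(G,f)$.

Let $z$ be a vertex of $K(t,I)$, and suppose that $z=p_J+z_1+z_2$ as in \eqref{eq:hull}. Then $z_1$ and $z_2$ are vertices of their own polygons, since otherwise $z$ would lie in the interior of a segment in $K(t,I)$. They are also determined by $z$ and $J$. Indeed, a second pair $z_1',z_2'$ would make $z$ the midpoint of the distinct points $p_J+z_1+z_2'$ and $p_J+z_1'+z_2$ of $K(t,I)$. While evaluating \eqref{eq:hull}, we can thus store with each vertex $z$ the non-empty list of all its triples $(J,z_1,z_2)$. This list has length at most $2^{|E_t|}$.

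By Lemma~\ref{lem:rec} and induction, optimal subgraphs correspond bijectively to the following sequences of choices. First choose a vertex of largest score at the root. Then, visiting the nodes in preorder, choose at each node a triple from the list of the vertex selected for that node. Every initial sequence of choices can be completed, because no list is empty.

We generate these sequences in lexicographic order. To find the next one, advance the last choice that can be advanced, and reset each later choice to its first option. The corresponding subgraph is the union of the chosen sets $J$. Finding and writing it, or detecting that there is no next sequence, takes time $F(\Delta,w)\,n$.
\end{proof}

\section{Discussion and Conclusions}\label{sec:end}
Assuming SETH, the best exponent that works for \CSO at every bounded treewidth is $\pi(\Delta)$, for each maximum degree $\Delta\ge3$. Planarity does not lower it. In particular, the exponent is two for graphs of maximum degree three, such as those arising from triangulations. The hard instances have many subgraphs whose scores differ by only an inverse polynomial in $n$, and Theorem~\ref{thm:approx} shows that such small gaps are necessary when $\pi(\Delta)$ is large. For modelling uncertainty at bounded treewidth, this favours sampling from $\mathcal P$ over listing its exact modes.

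Several questions remain. The treewidth in Theorem~\ref{thm:hard} depends on $\Delta$ and $\varepsilon$, and it is large because $R$ depends on the constant in Theorem~\ref{thm:baker}. What is the correct exponent at treewidth two or three? We have excluded fixed-parameter tractability under ETH, but we have not shown that the problem is W[1]-hard in $\Delta+w$. The enumeration problem of~\cite{ELMPS} also allows a bound on the number of deleted edges, and we have not determined the exponent for that variant. Finally, it would be useful to know whether the time for sampling in Theorem~\ref{thm:approx} can be made nearly linear.

\end{document}
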